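# Optimal Fixed-Length Exact Channel Simulation in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** General algorithms for exact channel simulation have no worst-case bound on their running time or message length. Rowan, Phan and Khisti recently obtained such bounds for finite input alphabets, at a rate above the mutual information. We remove the finite-alphabet restriction and the rate penalty, and make the worst-case length optimal. Every exact fixed-length code for $n$ uses of a channel needs $n\log\Lambda$ bits, where $\Lambda=\int\sup_x p(y\mid x)\,dy$. For a broad class of channels, including Gaussian and Laplace noise on any compact input set, we construct an exact code with at most $\lceil n\log\Lambda\rceil+1$ bits for all large $n$. Its encoder, a particle filter on a tree code, runs in $O(n\log n)$ time on every input and every realization of the randomness. With one more bit in the worst case, the expected length can also be made $nI(X;Y)+o(n)$. In the one-shot setting, we characterize by a shattering dimension the likelihood classes that admit a fixed number of shared samples, and show that $O(\Lambda\log 2\Lambda)$ samples suffice for Gaussian channels of any dimension.

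## 1 Introduction

A channel simulation protocol lets an encoder holding $x$ make a decoder output $Y\sim P_{Y\mid X}(\cdot\mid x)$, using shared randomness and a short message. It replaces quantization in learned compression and reduces communication in differential privacy. In the latter application exactness matters, because the guarantee is a property of the output distribution.

Standard exact algorithms search an infinite list of shared samples, so their time and message length are controlled only on average. Rowan, Phan and Khisti (2026) asked whether a fixed number of samples can suffice. For $N$ inputs, their *permuted scheme* selects from a pool of $N$ samples, and polar coding scales it to blocklength $n$ in $O(n\log n)$ time. It requires a finite input alphabet, computes $N\times N$ permanents, and has a rate $I(X;Y\mid\bar U^N)$ that generally exceeds $I(X;Y)$.

This leaves open what hard limits on time and length really cost. The natural benchmark is the Shtarkov (1987) integral $\Lambda$: an exact code for $n$ uses needs at least $\Lambda^n$ codewords. For finite alphabets, Cubitt et al. (2011) showed that $\Lambda^n2^{o(n)}$ codewords suffice. We show that $(1+o(1))\Lambda^n$ codewords suffice under a mild regularity condition, and that they can be searched in near-linear time. Our contributions are:

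1. We give an exact simulator whose fixed message length is within one bit of the optimum and whose worst-case running time is $O(n\log n)$ (Theorem 3). Inputs and outputs may be discrete or continuous.
2. We show that the same time bound, and the same length bound plus one bit, are compatible with expected rate $I(X;Y)$ (Theorem 4).
3. We determine which likelihood classes admit a fixed pool in one shot (Theorem 1). For every bounded-input Gaussian channel, we find the fixed-length cost up to an additive $\log\log(2\Lambda)+O(1)$ bits (Theorem 2).

We use $\log$ for base 2, $\ln$ for base $e$, and $[n]=\{1,\dots,n\}$. Proofs are in the appendices.

## 2 Background and Related Work

**One-Shot Simulation.** The optimal expected length is $I(X;Y)$ up to a logarithmic term (Harsha et al., 2010; Li and El Gamal, 2018). Flamich et al. (2026) determine it up to a constant, and identify the Shtarkov distribution as the fastest proposal for rejection sampling. The least fixed message alphabet is known as the signaling dimension (Dall'Arno et al., 2017). Cubitt et al. (2011) showed that it can exceed $\Lambda$ by an unbounded factor, whereas $\lceil\Lambda\rceil$ messages suffice with non-signalling assistance. Fixed-length bounds that allow total variation error appear in Cao et al. (2022) and Oufkir et al. (2024).

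The laws that can be selected from an iid pool are described by the inequalities of Border (1991). Using selection inequalities of this kind, Bang and Lee (2026) attain the Shtarkov bound within a factor $1+o(1)$ for a family of randomized response channels. This is the closest existence result to Theorem 3 that we know. Its selection rule comes from a flow over all possible pools.

**Multi-Shot Simulation.** Efficient exact schemes based on linear codes cover binary outputs (Sriramu et al., 2024) and finite inputs (Rowan, Phan and Khisti, 2026; Zhao and Li, 2026). Rowan and Khisti (2026) treat general inputs approximately. These works target expected length. Hegazy et al. (2024) give exact fixed-length quantizers for scalar additive noise, whose overhead is paid at every coordinate. We know of no earlier polynomial-time exact scheme with bounded fixed-length redundancy for a general class of channels.

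**Tree Codes and Particle Methods.** Tree codes and beam search are classical in lossy compression (Jelinek, 1969; Anderson and Mohan, 1984), and Flamich et al. (2020) use beam search for approximate simulation. We borrow resampling without duplicates from Fearnhead and Clifford (2003), and pivotal rounding from Deville and Tillé (1998). The new ingredient is an update that is exactly unbiased and also keeps the total weight deterministic. It avoids the normalization that biases an ordinary particle filter.

## 3 One-Shot Simulation from a Fixed Pool

Let $P_x=P_{Y\mid X}(\cdot\mid x)$ have density $p_x$ with respect to a $\sigma$-finite measure on a standard Borel space $\mathcal Y$. We assume that $\bar p=\sup_xp_x$ is also the supremum over some countable set of inputs. Let $\mu$ be the measure with density $\bar p$, and let $\Lambda=\mu(\mathcal Y)$. When $\Lambda<\infty$, put

$$q=\bar p/\Lambda,\qquad f_x=p_x/\bar p\in[0,1],\qquad\text{so that } p_x=\Lambda f_xq.$$

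Here $0/0=0$, and $Q$ denotes the law with density $q$. All these quantities multiply over independent uses. We use the same symbols $p_x,\bar p,f_x,q$ for their products.

A *pool of size $M$* is a shared random vector $(U_1,\dots,U_M)$, independent of the input. It *simulates* the channel if, for every $x$, the encoder can choose an index $K$ with $U_K\sim P_x$. The encoder may use private randomness. This is the same as a protocol with $M$ possible messages. Let $M^*$ be the least such $M$.

**Proposition 1** (cf. Cubitt et al., 2011). *Every channel has $M^*\ge\Lambda$. Hence $n$ uses require a pool of size at least $\Lambda^n$.*

Finiteness of $\Lambda$ is not sufficient. Let $Y$ be uniform on an input set $x\subset[0,1]$, where $x$ is any finite union of dyadic intervals of total length $1/2$. Then $\Lambda=2$, but every finite pool misses one of these countably many sets, so $M^*=\infty$.

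### 3.1 Completing a Fallback

Truncated rejection sampling needs something to output when every proposal is rejected. A *fallback* is a pool together with a selection rule that always returns an entry. Its output density $r$ may depend on the input and may be far from the target. The next lemma, a form of splitting (Nummelin, 1978), corrects it at logarithmic cost.

**Lemma 1.** *Let $0<\beta<1$. Suppose that, for each input, the target density $p$ and a fallback of size $M_0$ satisfy $\beta r\le p\le Lq$, where $q$ is a fixed probability density. Then adding $\lceil L\ln(e/\beta)\rceil$ iid samples from $q$ to the pool gives exact simulation.*

### 3.2 When a Fixed Pool Exists

Let $\mathcal F$ be a countable class of measurable functions $\mathcal Y\to[0,1]$. For any probability measure $Q$ and $L\ge1$, consider the channel whose inputs are the $f\in\mathcal F$ with $\int f\,dQ\ge1/L$, and whose output law is proportional to $f\,dQ$. Let $M_{\mathcal F}(L)$ be the supremum of its $M^*$ over $Q$. Every channel with countably many inputs and $\Lambda<\infty$ arises in this way, with $\mathcal F=\{f_x\}$ and $L=\Lambda$.

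Define $d_{\mathcal F}(\alpha)$ as the supremum of the integers $d\ge0$ for which there are points $y_1,\dots,y_d$ such that, for every $B\subseteq[d]$, some $f\in\mathcal F$ satisfies

$$f(y_i)\ge\alpha\quad(i\in B),\qquad f(y_i)\le4^{-d}\alpha\quad(i\notin B).$$

**Theorem 1.** *For an absolute constant $c$,*

$$\tfrac12\,d_{\mathcal F}(2/L)\le M_{\mathcal F}(L)\le c\,L\log(2L)\,\bigl(d_{\mathcal F}(1/(2L))+1\bigr).$$

*In particular, $M_{\mathcal F}(L)$ is finite for all $L$ if and only if $d_{\mathcal F}(\alpha)$ is finite for all $\alpha>0$.*

The dimension is at most $\log N$ for $N$ inputs, at most the pseudo-dimension of $\mathcal F$, and at most $\frac12\log(1/\gamma)$ if all functions are at least $\gamma$. For indicator functions and $\alpha\le1$ it is the VC dimension. The pool must then be a $1/L$-net, so the order of the upper bound cannot be improved in general (Komlós et al., 1992).

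For Gaussian noise, no dimension term is needed.

**Theorem 2.** *Let $Y=x+Z$ with $Z\sim\mathcal N(0,I_D)$ and $x$ in any bounded subset of $\mathbb R^D$. Then*

$$\Lambda\le M^*\le\Lambda(4\ln\Lambda+12).$$

## 4 Scaling with a Balanced Tree Code

Applying a one-shot scheme at each coordinate multiplies its overhead by $n$, and applying it to the whole block takes exponential time. We now avoid both costs.

### 4.1 Regular Channels and the Main Result

**Definition 1.** A channel is *regular* if $\Lambda<\infty$ and there are $\gamma\in(0,1/2]$ and sets $G_1,\dots,G_J$ with $\mu(G_j)>1$, such that every input $x$ has an index $j(x)$ with $f_x\ge\gamma$ on $G_{j(x)}$.

**Proposition 2.** *Suppose that the input space is compact metric (for example, finite), that $p_x(y)$ is continuous in $x$ for each $y$, and that $\Lambda<\infty$. Then the channel is regular if and only if $P_x(f_x<1)>0$ for every $x$.*

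In words, each input must sometimes fail to be a maximum-likelihood estimate from its own output. This holds for Gaussian or Laplace noise on any compact set with at least two points. It also holds for every nonconstant finite-input channel whose densities have a common support. Nonconstant pure locally private mechanisms satisfy Definition 1 directly, with $J=1$. The erasure channel and uniform additive noise are not regular.

We count real arithmetic, elementary functions and uniform draws as unit operations. We do the same for the following channel primitives:

- evaluating $f_x(y)$, $j(x)$ and membership in $G_j$;
- sampling from $Q$ conditioned on a cell of the partition generated by the $G_j$;
- evaluating two probability tables, specified in Appendices B.4 and B.5.

The tables involve a bounded number of letters and do not depend on $n$. For finite inputs they are finitely many constants. Shared randomness is attached to the nodes of a tree and read on demand, and moving to a child takes one operation. Constants in this section depend on the channel.

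**Theorem 3.** *For every regular channel there is $c>0$ such that, for all large $n$, Algorithm 1 exactly simulates $n$ uses, for every input sequence, with a pool of size*

$$M\le(1+n^{-c})\Lambda^n.$$

*Its message has the fixed length $\ell_n=\lceil\log M\rceil\le\lceil n\log\Lambda\rceil+1$. In the worst case, encoding takes $O(n\log n)$ time and decoding takes $O(n)$ time.*

By Proposition 1, no exact fixed-length code saves more than one bit. If $\log\Lambda$ is irrational, equidistribution shows that $\ell_n$ is exactly optimal for a set of blocklengths of density one.

### 4.2 The Balanced Scheme

At this pool size, a codeword with $f_{x^n}(y^n)=1$ must be selected almost every time it appears. A greedy encoder loses such codewords whenever two of their prefixes compete. Our encoder therefore follows $O(\log n)$ prefixes at once, and lets extensions with $f_x<1$ absorb the fluctuations in their number.

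Group the letters into blocks of a constant length $k$, and put $\lambda=\Lambda^k$ and $g=\gamma^k$. The labels of a node's children form its *family*.

**Lemma 2.** *For a large enough constant $k$ and every integer $b\ge\lambda/2$, there is a random family $(U_1,\dots,U_b)$ with entries in $\mathcal Y^k$ such that:*

1. *the laws of its entries sum to $bQ^{\otimes k}$;*
2. *for every $x\in\mathcal X^k$, at least four entries always satisfy $f_x\ge g$.*

*There is also a fallback of size at most $\lambda/4$ with $gr\le p_x$.*

A *population of mass $C$* is a set of distinct nodes at one depth, with weights in $(0,1]$ summing to $C$, of which at most one is below 1. The central step advances a population by one level.

**Lemma 3.** *There is a constant $A$ with the following property. Let $0<\epsilon\le g/4$, let $C_0\ge A\ln(1/\epsilon)$ and $b$ be integers, and suppose that*

$$C\quad\text{and}\quad C'=(1-\epsilon)Cb/\lambda$$

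*both lie in $[C_0,2C_0)$. Take $x\in\mathcal X^k$ and a population $(w_i)$ of mass $C$ with independent families $(U_{ij})_{j\le b}$. In $O(C_0)$ time, the encoder can choose weights $w_{ij}$ whose nonzero values form a population of mass exactly $C'$, with*

$$\mathbb E[w_{ij}\mid U_{ij}]=(1-\epsilon)\,w_i\,f_x(U_{ij}).\tag{1}$$

Starting with $C_0$ nodes costs $\log C_0$ bits. A terminal block recovers them.

**Lemma 4.** *There is $c_1>0$ such that, for all $s\ge1$ and $C\ge1$, there is a terminal family with entries in $\mathcal Y^s$, of fixed size*

$$B\le\Lambda^s\bigl(1/C+O(e^{-c_1s})\bigr),$$

*with the following property. Given $x\in\mathcal X^s$ and a population of mass $C$ with independent terminal families, the encoder can select one child whose parent and label have joint density $(w_i/C)\,p_x(y)$. This takes $O(s^2+sBC)$ time.*

**Algorithm 1: Balanced Tree Simulation**

*Parameters.* Let $\epsilon=n^{-2}$, and let $C_0$ be the least power of two that is at least $A\ln(1/\epsilon)$. Let $s$ be the least integer at least $\frac12\log_\Lambda n$ for which $t^*=(n-s)/k$ is an integer. For $t\in[t^*]$, let $b_t$ be the power of two for which $C_t=(1-\epsilon)C_{t-1}b_t/\lambda$ lies in $[C_0,2C_0)$.

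*Shared tree.* There are $C_0$ unlabelled nodes at depth 0. For $t\in[t^*]$, each node at depth $t-1$ has a family of size $b_t$. Each node at depth $t^*$ has a terminal family for $s$ and $C_{t^*}$. All families are independent.

*Encode.*
1. Give weight 1 to every node at depth 0.
2. For $t=1,\dots,t^*$, apply Lemma 3 to the $t$-th group of $k$ inputs.
3. Apply Lemma 4 to the last $s$ inputs, and send the address of the selected leaf.

*Decode.* Follow the address and output the labels along the path.

*Remark.* The encoder reads at most $2C_0$ families per level, so $2C_0$-wise independence within each level suffices. Node number $v$ may be given the seed $\sum_{j<2C_0}\xi_jv^j\bmod1$, with fresh uniform variables $\xi_j$ at each level. These seeds have the required independence, because a nonsingular integer matrix preserves Haar measure on the torus. Thus $O(n\log n)$ shared uniform variables suffice in total, at the price of arithmetic on integers of polynomial length.

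### 4.3 Reaching the Mutual Information on Average

The hard limit on length does not force the expected rate above $I(X;Y)$. For the next result, we add evaluation of $p_Y/\bar p$ to the primitives.

**Theorem 4.** *Fix a regular channel and a source law $P_X$. For all large $n$, there is a prefix-free scheme that is exact for every input sequence, never sends more than $\lceil n\log\Lambda\rceil+2$ bits, and runs in $O(n\log n)$ worst-case time. For iid inputs from $P_X$, its expected length is $nI(X;Y)+o(n)$.*

Switching from a variable-length code to Algorithm 1 whenever the message is too long would bias the output. Instead, we run both codes independently and attach to the output of Algorithm 1 a simulated variable-length cost. We use the variable-length code only if both costs are below the limit. This event is symmetric in the two outputs, so the switch is exact.

## 5 Applications

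**Compression with Gaussian Latents.** The stochastic VQ-VAE of Rowan, Phan and Khisti uses $P_x=\mathcal N(m_x,\operatorname{diag}(\sigma_x^2))$ for $x\in[N]$. This channel is regular unless all its laws coincide. Theorem 4 simulates it exactly at rate $I(X;Y)$, without permanents. The same holds when the means and positive variances range over a compact continuum.

**The Gaussian Mechanism.** For inputs in $[-1,1]$ and noise variance $\sigma^2$, direct integration gives $\Lambda=1+\sqrt{2/\pi}/\sigma$. For large $n$, the optimal fixed length on $[-1,1]^n$ is therefore within one bit of

$$\bigl\lceil n\log\bigl(1+\sqrt{2/\pi}/\sigma\bigr)\bigr\rceil,$$

and Algorithm 1 comes within one bit of this value. Exactness preserves central privacy guarantees. We make no claim of local privacy against the decoder.

For unit noise and the constraint $\|x\|_2\le\rho$ in $\mathbb R^D$, $\Lambda$ is a Wills functional (see Mourtada, 2023):

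$$\Lambda=\mathbb E\exp\sup_{\|x\|\le\rho}\bigl(\langle x,Z\rangle-\|x\|^2/2\bigr).$$

The supremum lies between $\rho\|Z\|-\rho^2/2$ and $\rho\|Z\|$. Jensen's inequality and Gaussian concentration give $|\ln\Lambda-\rho\,\mathbb E\|Z\||\le\rho^2/2$. For fixed $\rho>0$, Theorem 2 then puts the fixed-length cost at $\rho\sqrt D\log e+O(\log D)$ bits, although $I(X;Y)\le\frac12\rho^2\log e$.

## 6 Conclusion

For regular channels, exact simulation can combine near-linear worst-case time, essentially optimal worst-case length, and optimal expected rate. The results are theoretical. They assume exact real arithmetic, the channel-dependent constants can be large, and the $o(n)$ term in Theorem 4 improves slowly with $n$. We do not know whether bounded redundancy is possible for every irregular finite channel.

## A Proofs of the One-Shot Results

### A.1 Proof of Proposition 1

The measure $\nu=\sum_{j\le M}\operatorname{Law}(U_j)$ has mass $M$ and satisfies $P_x\le\nu$ for every $x$. Given finitely many inputs, partition $\mathcal Y$ according to which has the largest density. Summing over the cells gives $\int\max_ip_{x_i}\le M$. Monotone convergence gives $\Lambda\le M$. ∎

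### A.2 Proof of Lemma 1

Put $m=\lceil L\ln(e/\beta)\rceil$ and $\kappa=(1-\beta^{1/m})/(1-\beta)$. Scan the $m$ proposals, accepting a value $y$ with probability

$$a(y)=\kappa\,\frac{p(y)-\beta r(y)}{q(y)}.\tag{2}$$

This lies in $[0,1]$, because $1-\beta^{1/m}\le\ln(1/\beta)/m$ and $\ln(1/\beta)/(1-\beta)\le\ln(e/\beta)$.

Each proposal is accepted with probability $1-\beta^{1/m}$. With probability exactly $\beta$ all are rejected, and we then use the independent fallback. Otherwise, the first accepted proposal has density $(p-\beta r)/(1-\beta)$. The mixture has density $p$. ∎

### A.3 Proof of Theorem 1

*Lower bound.* Take $d\ge1$ points as in the definition of $d_{\mathcal F}(\alpha)$ with $\alpha=2/L$, and let $Q$ be uniform on them. Suppose a pool of size at most $d/2$ simulates the channel. The set of these points appearing in the pool takes some value $S$, with $|S|\le d/2$, with probability at least $2^{-d}$.

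Choose $f$ that is at most $4^{-d}\alpha$ on $S$ and at least $\alpha$ on the other points. Then $\int f\,dQ\ge1/L$, so $f$ is an input. The simulated output lies in $S$ with probability at least $2^{-d}$. The channel gives $S$ probability at most $4^{-d}$, a contradiction.

*Upper bound.* We adapt the double-sampling proof for ε-nets (Haussler and Welzl, 1987). Only fully determined patterns are counted, as for partial concept classes (Alon et al., 2021). Assume the dimension is finite, and set

$$\alpha=\frac1{2L},\quad D=d_{\mathcal F}(\alpha)+1,\quad\beta_0=4^{-D}\alpha,\quad t=\lceil2\ln(16eL)\rceil,$$

$$h=Dt,\qquad N=\lceil eh/\alpha\rceil,\qquad m=N-h.$$

Every input satisfies $Q(f\ge\alpha)\ge\alpha$. Call an $m$-tuple *bad* if some input is at most $\beta_0$ at all its points. Let $\pi$ be the probability that an iid $m$-tuple from $Q$ is bad.

Draw $N$ iid points. Call $B\subseteq[N]$ *realized* if some input is at least $\alpha$ at the points indexed by $B$ and at most $\beta_0$ at the others. Conditioning on the points outside $B$ shows that each $B$ of size $h$ is realized with probability at least $\pi\alpha^h$.

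The realized sets shatter no $D$ indices. By the Sauer–Shelah lemma, there are at most $(eN/D)^D$ of them. Using $\binom Nh\ge(N/h)^h$, $N\le4h/\alpha$ and $t\le e^{t/2}$, we get

$$\pi\le(eN/D)^D\Bigl(\frac h{\alpha N}\Bigr)^h\le(8eLt\,e^{-t})^D\le\frac12.$$

As fallback, take an iid $m$-tuple conditioned not to be bad, and select its first point with $f>\beta_0$. Relative to $Q$, the selected density is at most $2m\mathbf 1\{f>\beta_0\}\le2mf/\beta_0$. The target density lies between $f$ and $L$. Lemma 1 with $\beta=\beta_0/(2m)$ gives a pool of size

$$m+\lceil L\ln(2em/\beta_0)\rceil=O(LD\log2L).\qquad∎$$

### A.4 Proof of Theorem 2

Put $\rho^2=8\ln(3\Lambda)$. Suppose that $N=\lfloor2\Lambda\rfloor+1\le3\Lambda$ inputs are pairwise at least $\rho$ apart. Nearest-neighbour decoding among them errs with probability at most $\frac N2e^{-\rho^2/8}\le\frac12$ for each input. Summing the success probabilities gives $\Lambda\ge N/2$, which is impossible. A maximal $\rho$-separated set of inputs therefore has at most $2\Lambda$ points, and every input is within $\rho$ of one.

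The fallback consists of $c+Z$ and $c-Z$ for each point $c$ of this set. Given $x$, take a nearest $c$ and choose the sign for which $\langle y-c,x-c\rangle\ge0$, taking the plus sign if $x=c$. The selected density is at most $2p_c$ on this set and zero elsewhere. On the same set,

$$p_x(y)/p_c(y)=\exp\bigl(\langle y-c,x-c\rangle-\|x-c\|^2/2\bigr)\ge(3\Lambda)^{-4}.$$

Lemma 1 with $L=\Lambda$ and $\beta=\frac12(3\Lambda)^{-4}$ gives

$$M^*\le4\Lambda+1+\Lambda\ln\bigl(2e(3\Lambda)^4\bigr)\le\Lambda(4\ln\Lambda+12).\qquad∎$$

## B Proofs of the Multi-Shot Results

For a regular channel, write $\omega=\min_j\mu(G_j)$, so that $1<\omega\le\Lambda$.

### B.1 Proof of Proposition 2

Since $\mu(p_x>0)=\int f_x^{-1}\,dP_x$, the stated condition is equivalent to $\mu(p_x>0)>1$. Regularity implies this inequality.

Conversely, fix $x$. As $i\to\infty$, the sets

$$\{y:f_{x'}(y)\ge1/i\text{ for all }x'\text{ within }1/i\text{ of }x\}$$

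increase to $\{p_x>0\}$. They are measurable by continuity and separability. One of them has $\mu$-measure above 1, and it serves a neighbourhood of $x$. Finitely many such neighbourhoods cover the input space. ∎

### B.2 Proof of Lemma 2

Choose $k$ with $\omega^k\ge64$ and $J^ke^{-\omega^k/64}\le1/2$. Draw $a=\lfloor\lambda/4\rfloor\ge\lambda/8$ iid points from $Q^{\otimes k}$. For each product $G=G_{j_1}\times\dots\times G_{j_k}$, the number of points in $G$ is binomial with mean at least $\omega^k/8$. By Chernoff's bound, it is below four with probability at most $e^{-\omega^k/64}$.

Condition on all $J^k$ products containing at least four points, an event of probability at least $1/2$. Call the resulting points *anchors*. Each has the same law $R\le2Q^{\otimes k}$. Since $b\ge2a$, we may complete the family with $b-a$ independent points from $(bQ^{\otimes k}-aR)/(b-a)$. Both properties follow.

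For the fallback, use the anchors alone and select the first one in $G=\prod_iG_{j(x_i)}$. Then

$$r\le2aq\mathbf 1_G\le\bar p\,\mathbf 1_G\le p_x/g.$$

Relative to powers of $Q$, all these laws have densities that are constant on products of cells of the partition generated by the $G_j$. They can therefore be sampled, and $r/q$ evaluated, in constant time. ∎

### B.3 A Concentration Test Independent of Each Sample

Conditioning on concentration normally biases the samples. The following test does not.

**Lemma 5.** *For each integer $r\ge1$ and $\delta>0$, there is $A_0$ with the following property. Let $0<\epsilon\le1/2$ and $m\ge A_0\ln(1/\epsilon)$. Let $T_1,\dots,T_m$ be iid with a known law $\pi$ on $[r]$, and let $N_c$ count the occurrences of $c$. There is a randomized test of the counts, running in $O(m)$ time, such that:*

1. *it passes with probability exactly $1-\epsilon$;*
2. *when it passes, $|N_c-m\pi_c|\le\delta m$ for every $c$;*
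3. *for each $i$, its outcome is independent of $T_i$.*

*Proof.* Put $h=\delta m/r$ and $\rho=2me^{-2(h-1)^2/m}$. For large $A_0$, we have $h>1$ and $2\rho\le\epsilon/r$.

First let $N\sim\operatorname{Bin}(m',p)$ with $m'\le m$, and put $Z=N-m'p$. We construct a function $\phi(N)\in[0,1]$ such that

$$\phi=0\text{ when }|Z|>h,\qquad\mathbb E\phi=(1-\epsilon)^{1/r},\qquad\mathbb E[\phi Z]=0.\tag{3}$$

If $Z=0$ almost surely, this is immediate. Otherwise, since $|Z|\le m'$,

$$u:=\mathbb EZ_+=\mathbb EZ_-\ge\frac{\mathbb EZ^2}{2m'}=\frac{p(1-p)}2.$$

De Moivre's identity states that, for integer $i$,

$$\mathbb E[Z\mathbf 1\{N>i\}]=m'p(1-p)\Pr[\operatorname{Bin}(m'-1,p)=i].$$

Taking $i=\lfloor m'p+h\rfloor$ and applying Hoeffding's inequality gives $\mathbb E[Z\mathbf 1\{Z>h\}]\le\rho u$. The lower tail is symmetric. Hence the numbers $u_\pm=\mathbb E[Z_\pm\mathbf 1\{|Z|\le h\}]$ lie in $[(1-\rho)u,u]$. Hoeffding's inequality also gives $\Pr[|Z|>h]\le\rho$.

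Let $\phi_0$ equal $(1-\rho)u/u_+$ on $0<Z\le h$, equal $(1-\rho)u/u_-$ on $-h\le Z\le0$, and vanish elsewhere. Then $0\le\phi_0\le1$, $\mathbb E[\phi_0Z]=0$, and

$$\mathbb E\phi_0\ge(1-\rho)^2\ge1-\epsilon/r\ge(1-\epsilon)^{1/r}.$$

Scaling $\phi_0$ down gives (3). The required sums have $O(m)$ terms.

Now discard the categories with $\pi_c=0$, and reveal the counts in order. Given the earlier counts, $N_c$ is binomial with $m-\sum_{c'<c}N_{c'}$ trials and parameter $p_c=\pi_c/\sum_{c'\ge c}\pi_{c'}$. Let $Z_c$ be its deviation from this conditional mean. Pass stage $c$ with probability $\phi(N_c)$, treating a discarded category as a stage with $Z_c=0$. The test passes if all $r$ stages do, which gives the first claim.

With $D_c=\sum_{c'\le c}(N_{c'}-m\pi_{c'})$, we have

$$N_c-m\pi_c=Z_c-p_cD_{c-1},\qquad D_c=(1-p_c)D_{c-1}+Z_c.$$

On passing, these give $|D_c|\le ch$ and $|N_c-m\pi_c|\le ch\le\delta m$, the second claim.

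Each stage passes with constant conditional probability, so (3) gives $\mathbb E[Z_c\mid\text{pass}]=0$. By the recursion, $\mathbb E[N_c\mid\text{pass}]=m\pi_c$. The test is symmetric in the samples, so $\Pr[T_i=c\mid\text{pass}]=\pi_c$. ∎

### B.4 Proof of Lemma 3

Put $\nu=b/\lambda$. The hypotheses give $1/2<\nu<3$, so Lemma 2 applies and $b$ is bounded by a constant. Index the parents of weight 1 by $1,\dots,\lfloor C\rfloor$. Index the remaining parent, of weight $w_0=C-\lfloor C\rfloor$, by 0, and omit its terms if $w_0=0$.

*Marks.* Privately round each $f_x(U_{ij})$, without bias, to an adjacent point $z_{ij}$ of $\{0,g,1\}$. By Lemma 2, family $i$ has $n_i\ge4$ nonzero marks, and $\mathbb E\sum_jz_{ij}=\nu$. It therefore has at most three marks equal to 1 on average, and at least one mark equal to $g$ on average.

The *type* of a family records how many of its marks equal $g$ and how many equal 1. There are at most $r=(b+1)^2$ types. Their law, as a function of $x$ and $b$, is the first table in Section 4.1.

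*Tests.* Split the parents of weight 1 into halves $I_1,I_2$, whose sizes $m_1,m_2$ differ by at most one. Let $F_h$ count the marks equal to $g$ in half $h$. Define

$$\Delta_1=\sum_{i\in I_1}\Bigl(\sum_jz_{ij}-\nu\Bigr),\qquad\Delta_2=\sum_{i\in I_2\cup\{0\}}w_i\Bigl(\sum_jz_{ij}-\nu\Bigr).$$

Apply Lemma 5 independently to the types in $I_1$ and in $I_2$, with $\delta=g/(32rb)$ and failure probability $1-\sqrt{1-\epsilon}\ge\epsilon/2$. A large enough $A$ permits this and also ensures $m_h\ge32b/g$.

Let $E_h$ be the event that test $h$ passes, and put $E=E_1\cap E_2$. The tests see only types. Hence $E$ has probability $1-\epsilon$ and is independent of the labels and marks of any single family.

On $E$, any function of the type with values in $[0,b]$ has its sum over $I_h$ within $gm_h/32$ of its mean. Family 0 changes $\Delta_2$ by at most $b$. Thus, on $E$,

$$F_h\ge m_h/2,\qquad|\Delta_h|\le gm_h/16,\qquad|\Delta_{3-h}|/F_h\le g/4.\tag{4}$$

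*Weights.* Define

$$\zeta_{ij}=\frac{C'}{\lfloor C\rfloor n_i}\mathbf 1\{z_{ij}>0\}\quad(i\ge1),\qquad\zeta_{0j}=0.$$

These numbers lie in $[0,1/2]$ and sum to $C'$. Outside $E$, set $v_{ij}=\zeta_{ij}$. On $E$, set $v_{0j}=w_0z_{0j}$ and, for $i\in I_h$,

$$v_{ij}=z_{ij}-\frac{\epsilon}{1-\epsilon}\,\zeta_{ij}-\mathbf 1\{z_{ij}=g\}\frac{\Delta_{3-h}}{F_h}.\tag{5}$$

Each half thus absorbs the fluctuation of the other. We check three properties.

First, $v_{ij}\in[0,1]$. In (5), this is clear for marks 0 and 1. For mark $g$, inequality (4) and $\epsilon\le g/4$ give $g/4\le v_{ij}\le5g/4\le1$.

Second, the weights always sum to $C'$. On $E$, their sum is

$$(C\nu+\Delta_1+\Delta_2)-\frac{\epsilon}{1-\epsilon}C'-\Delta_1-\Delta_2=C'.$$

Third, the conditional means are correct. Condition on the labels and marks of a family $i\in I_h$. The variable $\Delta_{3-h}\mathbf 1_{E_{3-h}}$ is independent of everything in half $h$. It has mean zero, because $E_{3-h}$ is independent of each summand of $\Delta_{3-h}$. The last term of (5) therefore contributes nothing, and the conditional mean of $v_{ij}$ is

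$$(1-\epsilon)z_{ij}-\epsilon\zeta_{ij}+\epsilon\zeta_{ij}=(1-\epsilon)z_{ij}.$$

For family 0 it is $(1-\epsilon)w_0z_{0j}$. Averaging over the marks proves (1) with $v_{ij}$ in place of $w_{ij}$.

*Rounding.* While two weights $u,v$ lie in $(0,1)$, replace them by $\min(1,u+v)$ and $\max(0,u+v-1)$. Choose the order at random so as to preserve both expectations. Each step preserves the sum and makes a weight integral. After $O(C_0)$ steps, the resulting weights $w_{ij}$ have all the required properties. ∎

### B.5 Proof of Lemma 4

For a single letter, put $\theta_0=\omega^{-1/2}$. Since $\int f_x\,d\mu=1$, Markov's inequality gives $\mu(f_x>\theta_0)\le\sqrt\omega$. Restricting to $G_{j(x)}$ yields

$$P_x(f_x\le\theta_0)\ge\tau:=\gamma(\omega-\sqrt\omega)>0.\tag{6}$$

The left side of (6) is the second table in Section 4.1.

For $x\in\mathcal X^s$, let $T$ be the set of $y\in\mathcal Y^s$ with $f_{x_i}(y_i)\le\theta_0$ at fewer than $\tau s/2$ coordinates. Hoeffding's inequality gives $P_x(T)\le\eta:=e^{-\tau^2s/2}$, and $P_x(T)$ can be computed by convolution in $O(s^2)$ time. Outside $T$, we have $f_x\le\theta:=\theta_0^{\tau s/2}$. Write

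$$p_x=(1-\theta)p_x\mathbf 1_T+(1-\pi)p',\qquad\pi=(1-\theta)P_x(T)\le\eta.$$

The probability density $p'$ satisfies

$$\theta p_x\le p'\le\frac{\theta\Lambda^s}{1-\eta}\,q.\tag{7}$$

The terminal family has two independent parts, one for each term.

*Main part.* Each parent has $b=\lceil\Lambda^s/((1-\eta)C)\rceil$ children with iid labels from $q$. List these children for the whole population. If the $j$-th has parent $i$, put

$$u_j=\frac{w_i}{Cb},\qquad\rho_j=1-\pi\sum_{l<j}u_l.$$

Then $\sum_ju_j=1$ and $\rho_j\ge1-\eta$. Scan the list, and stop at child $j$, with label $y$, with probability

$$u_j(1-\theta)\Lambda^sf_x(y)\mathbf 1_T(y)/\rho_j\le1.$$

By induction, the scan reaches child $j$ with probability $\rho_j$ and stops there with sub-density $u_j(1-\theta)p_x\mathbf 1_T$. Parent $i$ therefore receives $(w_i/C)(1-\theta)p_x\mathbf 1_T$.

*Reserve part.* With probability $1-\pi$, the scan does not stop. In that case, choose parent $i$ with probability $w_i/C$ and simulate $p'$ from its reserve by Lemma 1. Together with the main part, this gives the required joint density.

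For the fallback, take the product of $\lfloor s/k\rfloor$ independent fallbacks from Lemma 2. For each remaining letter, take one sample from each $Q(\cdot\mid G_j)$ and select the one indexed by $j(x_i)$. Its density is at most $p_{x_i}/\gamma$. The product fallback has size at most $4J^k4^{-s/k}\Lambda^s$ and satisfies $\gamma^sr\le p_x$.

By (7), Lemma 1 applies with $\beta=\theta\gamma^s$ and $L=\theta\Lambda^s/(1-\eta)$. It adds $O(s\theta\Lambda^s)+1$ proposals. None of these sizes depends on $x$, and

$$B\le\Lambda^s\bigl(1/C+O(\eta+4^{-s/k}+s\theta+\Lambda^{-s})\bigr).$$

Each child is processed in $O(s)$ time. ∎

### B.6 Proof of Theorem 3

Let $y_v$ be the sequence of labels leading to node $v$. We claim that the population at depth $t$ satisfies, for every bounded measurable $\varphi$,

$$\mathbb E\sum_vw_v\varphi(y_v)=C_t\int\varphi\,p_{x^{kt}}.\tag{8}$$

This holds for $t=0$. Condition on the run up to depth $t-1$, and let $x$ be the next group of inputs. The families of the current population are independent of that history. By (1) and Lemma 2, the children of $v$ contribute in expectation

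$$(1-\epsilon)w_vb_t\int\varphi(y_v,u)f_x(u)q(u)\,du=\frac{C_t}{C_{t-1}}\,w_v\int\varphi(y_v,u)p_x(u)\,du.$$

This proves (8) by induction. Lemma 4 selects a node $v$ at depth $t^*$ with probability $w_v/C_{t^*}$ and appends an exact sample for the last $s$ letters. By (8), the output has density $p_{x^n}$.

The number of leaves is

$$M=C_0\,b_1\cdots b_{t^*}B=C_{t^*}\Lambda^{n-s}(1-\epsilon)^{-t^*}B\le\Lambda^n(1-n^{-2})^{-n}\bigl(1+O(e^{-c_1s}\log n)\bigr).$$

Since $s\ge\frac12\log_\Lambda n$, this is at most $(1+n^{-c})\Lambda^n$ for some $c>0$ and all large $n$. As $C_0$ and the $b_t$ are powers of two, concatenating the indices along the path uses exactly $\lceil\log M\rceil$ bits.

Each of the $O(n)$ balancing steps takes $O(\log n)$ time. Since $\Lambda^s=O(\sqrt n)$, the terminal step takes $O(\sqrt n\log^2n)$ time. The address is recovered from parent pointers. The decoder reads one family per level, which takes $O(n)$ time in total. ∎

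### B.7 Proof of Theorem 4

*A variable-length code.* Divide the input into chunks of $s=\lfloor\frac12\log_\Lambda\log n\rfloor$ letters, with possibly one shorter chunk at the end. On each chunk, apply Lemma 1 to $p=p_x$ with $L=\Lambda^s$ and $\beta=\gamma^s$. Use the product of the single-letter fallbacks from Appendix B.5. This takes $O(s\Lambda^s)=O(\log n)$ time per letter.

Implement (2) with shared uniform variables $T_j$, accepting $U_j$ when $T_j\le a(U_j)$. We describe the accepted proposal by its level and rank, following Braverman and Garg (2014) and Phan and Khisti (2025). The *level* of proposal $j$ is the least integer $h\ge1$ such that

$$T_jq(U_j)\le2^h\kappa\,p_Y^{\otimes s}(U_j).$$

The decoder can compute every level. If proposal $K$ is accepted, send a flag, its level $H$, and the number $R$ of indices $j\le K$ with level at most $H$. Use the Elias delta code, which spends at most $\log d+2\log(\log d+1)+1$ bits on an integer $d\ge1$. If $H$ is infinite, regard the length as infinite. If nothing is accepted, send a flag and the $O(s)$-bit fallback index, and put $H=0$ and $R=1$.

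For iid inputs, (2) gives

$$\mathbb EH\le\mathbb E\Bigl(\log\frac{p_X(Y)}{p_Y^{\otimes s}(Y)}\Bigr)_++1\le sI(X;Y)+2,$$

since the negative part of the information density has mean below 1.

Let $\alpha=\kappa(1-\beta)$ be the acceptance probability of one proposal. Given the input, success and the accepted pair, at most $(1-\alpha)/\alpha$ proposals precede it on average. Each has level at most $H$ with conditional probability at most $\kappa2^H/(1-\alpha)$. The conditional mean of $R$ is therefore at most $1+2^H/(1-\beta)\le3\cdot2^H$.

The fallback is used with probability at most $2^{-s}$. By Jensen's inequality, a chunk costs $sI(X;Y)+O(\log s)$ bits on average. Its length has second moment $O(s^2)$, because $\log R=O(s)$ and $\log^2(H+1)=O(H)$. Thus the total length $V$ satisfies

$$\mathbb EV\le nI(X;Y)+O\Bigl(\frac{n\log s}{s}\Bigr),\qquad\operatorname{Var}V=O(ns).$$

By (6),

$$I(X;Y)\le\mathbb E\log\frac{p_X(Y)}{q(Y)}\le\log\Lambda+\tau\log\theta_0<\log\Lambda.$$

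Since $\ell_n\ge n\log\Lambda$, Chebyshev's inequality gives $\Pr[V>\ell_n]=O(s/n)$.

*Separating the output from the search.* Now fix any input sequence. For each chunk, record two objects.

- The record $\Xi$ contains the output $y$, the flag and, on success, the accepted uniform variable. Given $y$, the flag indicates fallback with probability $\beta r(y)/p(y)$. Otherwise, the accepted variable is uniform on $[0,a(y)]$.
- On success, the record $Z$ lists the $K-1$ rejected pairs. On fallback, privately draw $K$ from its truncated geometric law given success, and let $Z$ list the first $K-1$ pairs.

Whatever the value of $\Xi$, the list $Z$ has the same length distribution and consists of iid pairs conditioned on rejection. Thus $Z$ is independent of $\Xi$. Collecting these records over all chunks, the length is a function $V(\Xi,Z)$.

*The exchange.* Run Algorithm 1 independently, obtaining $Y'$. Extend $Y'$ to a record $\Xi'$ using the conditional law just described. Then $\Xi$ and $\Xi'$ are iid and independent of $Z$. Define

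$$E=\{V(\Xi,Z)\le\ell_n\text{ and }V(\Xi',Z)\le\ell_n\}.$$

Send one bit indicating whether $E$ holds. If it does, send the variable-length message, which decodes to $Y$. Otherwise, send the address of $Y'$.

Since $E$ is symmetric in $\Xi$ and $\Xi'$, we have $\Pr[Y\in S,E]=\Pr[Y'\in S,E]$ for every measurable $S$. The final output therefore has the law of $Y'$, which is exact.

The scheme takes $O(n\log n)$ time and never sends more than $\ell_n+1$ bits. For iid inputs, its expected length is at most

$$1+\mathbb EV+2\ell_n\Pr[V>\ell_n]\le nI(X;Y)+o(n).$$

The standard converse (Li and El Gamal, 2018) bounds the expected length of any exact prefix-free scheme below by $nI(X;Y)$. ∎
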